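# DENSITY DECONVOLUTION WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of $X$ is to be estimated from $n$ independent copies of
$$Z=X+\varepsilon,$$
where $\varepsilon$ is independent of $X$ and has a known ordinary smooth law. We determine, up to logarithmic factors, the minimax $\mathbb L^p$ risk, $p\ge2$, of algorithms that read the sample $P$ times and keep at most $M$ bits. The result holds on large Sobolev-Hermite balls of regularity $s>1/2$, and on a scale of weighted Besov balls of bounded densities with integrability index at most 2. The lower bound requires a derivative condition on the characteristic function of the noise. It shows that computing a rate-optimal estimator in one pass can take polynomially more memory than storing it. For the quadratic risk on Sobolev-Hermite balls, the Hermite projection estimator has minimal memory up to a factor $\log n$, and its memory can be adapted to the unknown regularity. For every $p>2$, a rate-optimal one-pass algorithm needs a power of $n$ bits even at one fixed Schwartz density.

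**Keywords:** Deconvolution, Hermite basis, memory constraint, minimax rate, sketching.

**2020 Mathematics Subject Classification:** 62G07, 62C20, 68W27.

## 1 INTRODUCTION

Suppose that the available data are
$$Z_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
under the following assumptions.

$(H_1)$ The $X_i$ are i.i.d., and their density $f$ is unknown.

$(H_2)$ The $\varepsilon_i$ are i.i.d., and their law is known.

$(H_3)$ The two sequences are independent of each other.

The accuracy with which $f$ can be recovered is well understood. Optimal rates go back to Carroll and Hall (1988) and Fan (1991). Following Donoho *et al.* (1996) for direct observations, Pensky and Vidakovic (1999) and Fan and Koo (2002) developed adaptive wavelet methods. Lepski and Willer (2019) treat $\mathbb L^p$ losses.

Belomestny *et al.* (2019) and Sacko (2020) put forward a second criterion, the complexity of the estimator. When $f$ has Sobolev-Hermite regularity $s$ and the noise is ordinary smooth of order $\gamma$, Sacko's estimator attains the classical quadratic rate from $n^{2/(2s+2\gamma+1)}$ running averages. This raises two questions. Could another procedure retain much less of the sample? What accuracy remains possible when less is retained?

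We answer both, up to logarithmic factors, for ordinary smooth noise. Let $f$ have $s$ derivatives in $\mathbb L^r$ and a tail of order $t$, where $1\le r\le2\le p\le\infty$ and $1/r\le s\le t$. Under the assumptions of Section 2.1, and on large enough balls, the minimax $\mathbb L^p$ risk with $P$ passes and $M$ bits has order
$$\Phi_n(M,P)=n^{-\frac{s}{2s+2\gamma+1}}+n^{-\frac{s'}{d}}+(nMP)^{-\frac{s'}{d+1}}+M^{-\bar s},\tag{2}$$
where
$$\rho=\frac1r-\frac1p,\qquad s'=s-\rho,\qquad d=2s+2\gamma+1-\frac2r,\qquad \bar s=\frac{s(t+\rho)}{s+t}.$$
The first two terms are the classical rates, and the last is the cost of storing the answer. The third is the cost of finding where the fine features of $f$ lie. For example, take Laplace errors and densities with bounded variation and bounded first moment. An optimal estimator in $\mathbb L^2$ can be stored in about $n^{2/15}$ bits, but computing it in one pass takes about $n^{1/5}$ bits.

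The closest earlier results are the following. Zhu and Lafferty (2018) constrain the storage of the final estimator on Sobolev ellipsoids. Zhang and Simon (2022) give an online regression estimator whose memory matches the metric entropy up to logarithms. In both works the lower bound is a storage bound. Acharya *et al.* (2024) study direct density estimation on Besov balls when each observation is coded on $b$ bits. That constraint is different, but their sparse exponent is that of our third term for $\gamma=0$, with $2^b$ in the role of $MP$. Trade-offs between memory and sample size are known for discrete and sparse parametric problems: see Shamir (2014), Steinhardt and Duchi (2015), Crouch *et al.* (2016) and Dagan and Shamir (2018). To our knowledge, (2) is the first minimax rate over smoothness classes of densities in which the working memory must exceed the metric entropy by a power of $n$.

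Two of our tools come from the study of data streams. The estimator uses the count sketch of Charikar *et al.* (2004); sketching wavelet coefficients is an idea of Gilbert *et al.* (2001). For the lower bound, we simulate model (1) exactly by a version of Shamir's hide-and-seek problem, which we then treat by the method of Braverman *et al.* (2016).

Section 2 defines the memory model and the estimator. The upper and lower bounds are stated in Section 3. Section 4 deals with the data-driven choice of the memory, and Section 5 lists what is left open. Proofs are in Section 6, and standard inequalities in Section 7.

## 2 ESTIMATION PROCEDURE AND MEMORY MODEL

### 2.1 Useful tools

**2.1.1 Notations.** We write $g^*(u)=\int e^{iux}g(x)dx$ and $f_\varepsilon^*(u)=\mathbb E[e^{iu\varepsilon_1}]$. The noise need not have a density. The symbol $\|\cdot\|_a$ denotes the norm of $\mathbb L^a(\mathbb R)$ or of $\ell^a$, and $x\wedge y=\min(x,y)$. Constants $c,C$, and those implied by $\lesssim$, may depend on the noise, the class and $p$, but not on $n,M,P$.

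**2.1.2 Bases.** Let $\phi,\psi$ be the real Meyer scaling function and wavelet (Meyer (1992)). They are Schwartz functions with compactly supported Fourier transforms, and $\psi^*$ vanishes on $[-2,2]$. Put $K_{-1}=1$ and $\psi_{-1,k}=\phi(\cdot-k)$. For $j\ge0$, put $K_j=2^j$ and $\psi_{jk}=K_j^{1/2}\psi(K_j\cdot-k)$. These functions form an orthonormal basis, and for $1\le a\le\infty$,
$$\Big\|\sum_kx_k\psi_{jk}\Big\|_a\lesssim K_j^{\frac12-\frac1a}\|x\|_a,\qquad \big\|(\langle g,\psi_{jk}\rangle)_k\big\|_a\lesssim K_j^{\frac1a-\frac12}\|g\|_a.\tag{3}$$
Both bounds use only $|\psi_{jk}(x)|\lesssim K_j^{1/2}(1+|K_jx-k|)^{-2}$. We set $\theta_{jk}=\langle f,\psi_{jk}\rangle$ and $\theta_j=(\theta_{jk})_k$. The Besov norm $\|f\|_{B^s_{r,q}}$ is the $\ell^q$ norm of $(K_j^{s+1/2-1/r}\|\theta_j\|_r)_{j\ge-1}$.

The orthonormal Hermite functions are denoted by $(\varphi_j)_{j\ge0}$, and $a_j=\langle f,\varphi_j\rangle$.

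**2.1.3 Assumptions on the noise.** Fix $\gamma\ge0$.

$(H_4)$ For all $u$, $|f_\varepsilon^*(u)|\ge c(1+|u|)^{-\gamma}$.

$(H_5)$ The function $f_\varepsilon^*$ is smooth on $\{|u|\ge1\}$, where $|(f_\varepsilon^*)^{(l)}(u)|\le C_l|u|^{-\gamma-l}$ for every $l\ge0$.

Upper bounds use $(H_4)$ and lower bounds use $(H_5)$. Both hold for Laplace noise ($\gamma=2$), Gamma noise of shape $\gamma$, and direct observations ($\gamma=0$).

**2.1.4 Regularity classes.** Throughout, $1\le q\le\infty$ and
$$1\le r\le2\le p\le\infty,\qquad \tfrac1r\le s\le t<\infty,\qquad\text{with }\gamma>0\text{ and }p<\infty\text{ if }s=\tfrac1r.\tag{4}$$
Then $s'>0$, $d>1$ and $\bar s\le s$. Define
$$\mathcal F(D)=\big\{f\text{ density}:\ \|f\|_\infty+\|f\|_{B^s_{r,q}}+\||x|^tf\|_r\le D\big\}.$$

Let $W_H^s(D)$ be the set of densities with $\sum_jj^sa_j^2\le D$. The norm $(\sum_j(1+j)^sa_j^2)^{1/2}$ is equivalent to $\|f\|_{B^s_{2,2}}+\||x|^sf\|_2$ (Yajima and Zhang (2004), Lemma 2.4). Hence, for $s>1/2$ and up to a change of radius, the Sobolev-Hermite ball is the case $r=q=2$, $t=s$. Likewise, balls of densities with bounded variation and bounded moment of order $t$ lie between the cases $q=1$ and $q=\infty$ of $r=s=1$. Our rates do not depend on $q$, so they apply to both families.

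**2.1.5 Algorithms.** A $P$-pass algorithm reads $Z_1,\dots,Z_n$ in this order, $P$ times. Its state is a finite binary string, initially empty. Each new state is a measurable function of the current state, the current observation, the step number and a random seed independent of the data. The estimator is a function of the last state and the seed. No restriction is placed on these functions.

The *memory* $\mathsf M$ is the greatest length of a state during the run. We study
$$\mathcal R_n(M,P)=\inf\ \sup_{f\in\mathcal F(D)}\mathbb E\|\hat f-f\|_p,$$
where the infimum is over $P$-pass algorithms for which $\mathsf M\le M$ always. The seed is free of charge in the lower bounds. The algorithms that we construct have room to store theirs.

### 2.2 Estimation procedure

Under $(H_4)$, the real function
$$u_{jk}(z)=\frac1{2\pi}\int e^{-iuz}\frac{\psi_{jk}^*(u)}{f_\varepsilon^*(-u)}\,du$$
satisfies $\mathbb E[u_{jk}(Z_1)]=\theta_{jk}$. Since $\psi_{jk}^*$ is supported in $\{|u|\le CK_j\}$, the Bessel and Plancherel formulas give
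$$\sum_ku_{jk}(z)^2\le A_j^2:=AK_j^{2\gamma+1},\qquad v_{jk}:=\mathbb E[u_{jk}(Z_1)^2]\le\|f\|_\infty\|u_{jk}\|_2^2\lesssim\|f\|_\infty K_j^{2\gamma}.\tag{5}$$
The constant $A$ depends only on the noise.

Let $1\le M,P\le n$. Replacing $P$ by a number at least half as large, we assume that it is a power of two. Let $W$ be the largest power of two not exceeding $M/(\log n)^7$; if $M<(\log n)^7$, take $\hat f=0$. Set
$$L=\lceil\log^2n\rceil,\qquad \nu=\lfloor n/L\rfloor,$$
and split the data into $L$ subsamples of size $\nu$, discarding the remainder. Only indices with $K_j\le\nu$ and $|k|\le n^4$ are used.

For each $j$ and each $l\le L$, draw random maps
$$k\mapsto\pi_j(k)\in\{1,\dots,P\},\qquad k\mapsto h_{jl}(k)\in\{1,\dots,W\},\qquad k\mapsto\sigma_{jl}(k)\in\{-1,1\}.$$
The maps are mutually independent, and each has uniform, $L$-wise independent values. Each can be obtained from a random polynomial of degree less than $L$ over a finite field of characteristic two, and takes $O(L\log n)$ bits.

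Pass number $\pi$ consists of three operations.

- **Accumulate.** For all $j$, $l$ and $w\le W$, compute the average $C_{jlw}$ over subsample $l$ of
$$\sum_{k:\ \pi_j(k)=\pi,\ h_{jl}(k)=w}\sigma_{jl}(k)\,u_{jk}(Z_i),$$
after rounding this sum to the nearest multiple of $1/n$.
- **Decode.** For each $(j,k)$ with $\pi_j(k)=\pi$, form the $L$ numbers $Y^l_{jk}=\sigma_{jl}(k)C_{j,l,h_{jl}(k)}$. Let $Y^-_{jk}$ and $Y^+_{jk}$ be the $\lceil L/400\rceil$-th smallest and largest of them. Let $\tilde\theta_{jk}$ be the point nearest to $0$ in
$$[Y^-_{jk}-\delta_j,\ Y^+_{jk}+\delta_j],\qquad \delta_j=\lceil4A_j+1\rceil/\nu.$$
- **Prune.** At each level $j$, keep only the $W$ largest in modulus of the $\tilde\theta_{jk}$ found so far, with their indices. Then clear the counters.

Let $\hat\theta_{jk}$ equal $\tilde\theta_{jk}$ if it is kept to the end, and $0$ otherwise. The estimator is
$$\hat f=\sum_{j,k}\hat\theta_{jk}\psi_{jk}.\tag{6}$$
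Each counter and each kept coefficient is a multiple of $1/(n\nu)$ bounded by $n^C$. The memory is therefore $O(W\log^4n+\log^6n)$, which is at most $M$ for large $n$. The procedure does not depend on $s,r,q,t,D$ or $p$.

## 3 RISK STUDY OF THE ESTIMATOR

### 3.1 Error on the coefficients for fixed memory

**Proposition 3.1.** *Assume $(H_1)$–$(H_4)$ and $\|f\|_\infty\le D$. For each $j$, let $G_j$ be a deterministic set of at most $W/2000$ integers. For large $n$, with probability at least $1-n^Ce^{-cL}$, all the indices used satisfy $|\tilde\theta_{jk}|\le|\theta_{jk}|$ and*
$$|\tilde\theta_{jk}-\theta_{jk}|\le|\theta_{jk}|\wedge C\Big(\sqrt{\frac{v_{jk}}\nu}+\delta_j+\lambda_j+\frac{\|\theta_j\mathbb 1_{G_j^c}\|_2}{\sqrt W}\Big),\qquad\lambda_j^2=\frac{K_j^{2\gamma}}{\nu W}\Big(\frac{K_j}P+L\Big).\tag{7}$$

The first two terms in the bracket are present without any memory constraint. The last is an approximation error. The term $\lambda_j$ is the sampling noise of the other coefficients that share a counter. It becomes dominant beyond resolution $WP$, where its effect is to replace $\gamma$ by $\gamma+1/2$.

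### 3.2 Rate of convergence

**Theorem 3.2.** *Assume $(H_1)$–$(H_4)$ and (4). For large $n$ and all $1\le M,P\le n$, the estimator (6) uses at most $P$ passes and $M$ bits, and*
$$\sup_{f\in\mathcal F(D)}\mathbb E\|\hat f-f\|_p\le(\log n)^C\,\Phi_n(M,P).$$

No algorithm does better by more than a logarithmic factor, even if it knows the class.

**Theorem 3.3.** *Assume $(H_1)$–$(H_3)$, $(H_5)$ and (4). There is a Schwartz density $f_0$, depending only on the noise, and there are constants $D_0,c>0$, such that the following hold for $D\ge D_0$, large $n$ and all integers $M,P\ge1$.*

*(i) $\mathcal R_n(M,P)\ge c\,\Phi_n(M,P)$.*

*(ii) Every $P$-pass algorithm with $\mathbb E_{f_0}[\mathsf M]\le M$ satisfies*
$$\sup_{f\in\mathcal F(D)}\mathbb E\|\hat f-f\|_p\ge c\,(nMP)^{-s'/(d+1)}.$$

In part (ii), the memory is restricted only on average, and only under the single density $f_0$.

### 3.3 Comparison with the Hermite estimator

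Define
$$\alpha=\frac{s}{2s+2\gamma+1}\wedge\frac{s'}d,\qquad \mu_1=\frac\alpha{\bar s},\qquad\mu_2=\frac{\alpha(d+1)}{s'}-1.$$
Up to logarithms, $n^{-\alpha}$ is the rate without constraint. Comparing the terms of (2) gives the next statement.

**Corollary 3.4.** *Assume $(H_1)$–$(H_5)$, (4), $D\ge D_0$ and $1\le M,P\le n$. Up to logarithmic factors in all three inequalities,*
$$\mathcal R_n(M,P)\lesssim n^{-\alpha}\quad\text{if and only if}\quad M\gtrsim n^{\mu_1}\ \text{ and }\ MP\gtrsim n^{\mu_2}.$$

Thus an optimal estimator can be stored in about $n^{\mu_1}$ bits, while computing it in one pass takes about $n^{\max(\mu_1,\mu_2)}$ bits.

| Class and loss | $\alpha$ | $\mu_1$ | $\mu_2$ |
|---|---|---|---|
| $W^s_H(D)$, $p=2$ | $\frac{s}{2s+2\gamma+1}$ | $\frac2{2s+2\gamma+1}$ | $0$ |
| $W^s_H(D)$, $p=\infty$ | $\frac{s-1/2}{2s+2\gamma}$ | $\frac{4s-2}{(2s+1)(2s+2\gamma)}$ | $\frac1{2s+2\gamma}$ |
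| Bounded variation, $p=2$, $\gamma\ge\frac12$ | $\frac1{4\gamma+2}$ | $\frac{t+1}{(2t+1)(2\gamma+1)}$ | $\frac1{2\gamma+1}$ |

TABLE 1. Exponents of the rate and of the memory ($s>1/2$ in the first two rows, $t\ge1$ in the third).

In the first row, $n^{\mu_1}$ is the dimension $m_{opt}$ of Sacko (2020). With rounded coefficients, that estimator takes $O(m_{opt}\log n)$ bits. By Theorem 3.3, any algorithm with the same rate needs at least $c\,m_{opt}$ bits, whatever the number of passes.

In the second row, $\mu_2>\mu_1$ exactly when $s<3/2$, even for direct observations. The ratio $\mu_2/\mu_1$ tends to infinity as $s$ decreases to $1/2$. In the third row, $\mu_2>\mu_1$ always.

In general, $\mu_1$ decreases to $\alpha/s$ as $t\to\infty$, and a direct computation gives
$$\mu_2>\alpha/s\iff s<(\gamma+1)(p/r-1).$$
For $p=2$ and $\gamma=0$, this inequality is incompatible with (4). So, for the quadratic risk, the gap between computing and storing is caused by the measurement error.

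## 4 ADAPTIVE ESTIMATION AND SELECTION OF THE MEMORY

The estimator (6) adapts to $f$ within a given budget. One may also ask that the memory itself be small when $f$ is smooth. Penalized model selection does not achieve this, since it computes the coefficients of the largest model. We replace it by a preliminary sketch of the energy in each dyadic block, following Alon *et al.* (1999).

The Hermite deconvolution functions of Sacko (2020) are
$$U_j(z)=\frac{(-i)^j}{\sqrt{2\pi}}\int e^{iuz}\frac{\varphi_j(u)}{f_\varepsilon^*(u)}\,du,\qquad\mathbb E[U_j(Z_1)]=a_j.$$
We check in Section 6.4 that, under $(H_4)$,
$$\sum_{j<m}U_j(z)^2\le\Delta(m):=A'm^{\gamma+1/2}\quad\text{for all }z,\tag{8}$$
where $A'$ depends only on the noise. Put $n'=\lfloor n/2\rfloor$ and $b_m=(\Delta(m)/n')^{1/2}$. Let $\mathcal M_n$ be the set of powers of two in $[\log^6n,n^2]$. Let $\bar a_j$ be the mean of $U_j$ over the first $n'$ observations; these means are never stored. Draw independent sign maps $\sigma_1,\dots,\sigma_L$ as in Section 2.2.

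- From the first $n'$ observations, compute $\sum_{m/2\le j<m}\sigma_l(j)\bar a_j$ for each $m\in\mathcal M_n$ and $l\le L$. Let $N_m$ be the $\lceil L/8\rceil$-th largest of the $L$ moduli.
- Let $\hat m$ be the largest $m\in\mathcal M_n$ with $N_m>20b_m$, or $\min\mathcal M_n$ if there is none.
- From the remaining observations, compute the means $\hat a_j$ of $U_j$ for $j<\hat m$, and set $\hat f_{\hat m}=\sum_{j<\hat m}\hat a_j\varphi_j$.

The increments of all counters are rounded to multiples of $n^{-3}$.

**Theorem 4.1.** *(i) Assume $(H_1)$–$(H_4)$. For every $s>1/2$ and $D>0$, this one-pass algorithm satisfies, uniformly over $f\in W_H^s(D)$,*
$$\mathbb E\|\hat f_{\hat m}-f\|_2^2\lesssim n^{-\frac{2s}{2s+2\gamma+1}},\qquad\mathbb E[\mathsf M]\lesssim n^{\frac2{2s+2\gamma+1}}\log n.$$
*In particular, $\mathbb E[\mathsf M]=n^{o(1)}$ at every Schwartz density.*

*(ii) Assume $(H_1)$–$(H_5)$, (4), $D\ge D_0$ and $(r,p)\ne(2,2)$. Then $\mu_2>0$. Every one-pass algorithm whose $\mathbb L^p$ risk on $\mathcal F(D)$ is at most $n^{-\alpha+o(1)}$ has $\mathbb E_{f_0}[\mathsf M]\ge n^{\mu_2-o(1)}$.*

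On large Sobolev-Hermite balls, the quadratic loss is therefore the only $\mathbb L^p$ loss, $p\ge2$, for which a rate-optimal one-pass algorithm can be cheap at all very smooth densities. Szabó and van Zanten (2022) found a related contrast between $\mathbb L^2$ and $\mathbb L^\infty$ for communication in the white noise model.

## 5 CONCLUDING REMARKS

The exponents in (2) are exact, but we have not determined the logarithmic factors. The cases $r>2$, $p<2$ and $s<1/r$ are not covered. Neither is super smooth noise, for which the Hermite estimator already uses only a power of $\log n$ coefficients. Finally, our model charges for what is retained between observations and not for running time. This strengthens the lower bounds, and it means that the upper bounds make no claim about speed.

## 6 PROOFS

### 6.1 Proof of Proposition 3.1

*The passes are balanced.* By (5), $v_{jk}\le\bar v_j:=CK_j^{2\gamma}$ and $\sum_kv_{jk}\le A_j^2$. Apply (A2) of the Appendix to the variables $v_{jk}\mathbb 1_{\pi_j(k)=\pi}/\bar v_j$. Outside an event of probability $n^C2^{-L}$,
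$$\sum_{k:\ \pi_j(k)=\pi}v_{jk}\le2\big(A_j^2/P+L\bar v_j\big)\quad\text{for all }j,\pi.\tag{9}$$
Condition on maps $\pi_j$ satisfying (9), and fix $(j,k)$. The variables $Y^l_{jk}$, $l\le L$, are then i.i.d. Dropping the indices $j$ and $l$, each equals $\bar\theta_k+\xi$ up to a rounding error of at most $1/n$. Here $\bar\theta_k$ is the subsample mean of $u_{jk}$, and
$$\xi=\sigma(k)\sum_{k'\ne k,\ \pi(k')=\pi(k),\ h(k')=h(k)}\sigma(k')\bar\theta_{k'}.$$

*The interval contains $\theta_k$.* Let $V=\operatorname{Var}(\bar\theta_k)$. Since $|u_{jk}|\le A_j$,
$$\mathbb E(\bar\theta_k-\theta_k)^4\le3V^2+(2A_j/\nu)^2V.$$
If $V\ge(2A_j/\nu)^2$, then (A1) gives $\mathbb P(\bar\theta_k\ge\theta_k)\ge1/16$. Otherwise, Chebyshev's inequality gives $\mathbb P(|\bar\theta_k-\theta_k|\le4A_j/\nu)\ge3/4$.

Given the data, $h$ and $\sigma(k)$, the variable $\xi$ is centred and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. By (A1), it is nonnegative with conditional probability at least $1/12$. Hence
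$$\mathbb P(Y\ge\theta_k-\delta_j)\ge1/192,$$
and in the same way $\mathbb P(Y\le\theta_k+\delta_j)\ge1/192$. By Hoeffding's inequality, $\theta_k\in[Y^--\delta_j,Y^++\delta_j]$ with probability at least $1-2e^{-cL}$. In that case $\tilde\theta_k$ lies between $0$ and $\theta_k$.

*The interval is short.* The probability that $h(k')=h(k)$ for some $k'\in G_j\setminus\{k\}$ is at most $1/2000$. Off this event, $\xi$ equals the same sum restricted to $k'\notin G_j$. By (9), the restricted sum has second moment at most
$$\frac1W\sum_{k'\notin G_j,\ \pi(k')=\pi(k)}\Big(\theta_{k'}^2+\frac{v_{jk'}}\nu\Big)\lesssim\frac{\|\theta_j\mathbb 1_{G_j^c}\|_2^2}W+\lambda_j^2.$$
Also $V\le v_{jk}/\nu$. By Chebyshev's inequality, $|Y-\theta_k|$ exceeds a large multiple of the bracket in (7) with probability at most $1/1000$. With probability at least $1-e^{-cL}$, this happens for fewer than $L/400$ values of $l$. Then $Y^-$ and $Y^+$ both lie within that distance of $\theta_k$.

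A union bound over $(j,k)$ completes the proof. $\square$

### 6.2 Proof of Theorem 3.2

We always have $\|\hat f\|_p\le n^C$, so the exceptional event of Proposition 3.1 is negligible. On its complement, $\|\hat f-f\|_p\lesssim\sum_jK_j^{-s'}\lesssim1$. The theorem is thus immediate if $M\lesssim(\log n)^7$, and we assume $W\ge10^4$. Write $K=K_j$ and $\omega_j=K^{1/2-1/p}$.

*Step 1: size of the coefficients.* For $f\in\mathcal F(D)$ and $T>0$,
$$\|\theta_j\|_r\lesssim K^{\frac1r-\frac12-s},\qquad\|\theta_j\|_1\lesssim K^{\frac12},\qquad\|\theta_j\mathbb 1_{|k|>T}\|_r\lesssim K^{\frac1r-\frac12}(K/T)^t.\tag{10}$$
The first bound is the Besov condition, and the second follows from (3). For the third, note that
$$|k/K|^t|\psi_{jk}(x)|\lesssim(1+|x|)^tK^{1/2}(1+|Kx-k|)^{-2},$$
and argue as in (3) with $g=(1+|x|)^tf$.

By (3) and (10), the omitted levels contribute $O(\nu^{-s'})$ to the loss. The omitted positions contribute $O(n^{1-3t})=O(n^{-1/2})$ per level. Both are within the claimed bound. There are $O(\log n)$ remaining levels, so it suffices to bound each $\omega_j\|\hat\theta_j-\theta_j\|_p$, the norm being taken over $|k|\le n^4$.

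*Step 2: the approximation term.* Let $G_j$ consist of the indices $|k|\le W/10^4$ and those of the $\lceil W/10^4\rceil$ largest remaining $|\theta_{jk}|$. Then $|G_j|\le W/2000$.

Removing the $N$ largest entries of a sequence $x$ leaves an $\ell^a$ norm at most $N^{1/a-1/r}\|x\|_r$, for $a\ge r$. Taking $a=2$ and $a=p$ and using (10), we get
$$\omega_j\Big(\|\theta_j\mathbb 1_{G_j^c}\|_p+W^{\frac1p-\frac12}\|\theta_j\mathbb 1_{G_j^c}\|_2\Big)\lesssim(K/W)^\rho\big(K^{-s}\wedge(K/W)^t\big)\le W^{-\bar s}.\tag{11}$$
The last inequality holds because the middle expression is largest at $K=W^{t/(s+t)}$. Moreover, for every $x\ge0$,
$$\big\||\theta_j|\wedge x\big\|_p\le xW^{1/p}+\|\theta_j\mathbb 1_{G_j^c}\|_p.\tag{12}$$
Pruning keeps the $W$ largest entries, so
$$\|\hat\theta_j-\tilde\theta_j\|_p\le\|\tilde\theta_j\mathbb 1_{G_j^c}\|_p\le\|\theta_j\mathbb 1_{G_j^c}\|_p.$$
Together with (7), (11) and (12), this yields
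$$\omega_j\|\hat\theta_j-\theta_j\|_p\lesssim W^{-\bar s}+E_j,\qquad E_j=\omega_j\Big\|\Big(|\theta_{jk}|\wedge\big(\sqrt{v_{jk}/\nu}+\delta_j+\lambda_j\big)\Big)_k\Big\|_p.$$

*Step 3: low levels.* Let $K^{(0)}=W\wedge\nu^{1/(2s+2\gamma+1)}$ and suppose that $K\le K^{(0)}$. Put $y=(K^{2\gamma+1}/\nu)^{1/2}$, so that $y\le\nu^{-s/(2s+2\gamma+1)}$. Since $p\ge2$, (5) gives $\omega_j\|(\sqrt{v_{jk}/\nu})_k\|_p\lesssim y$. By (10),
$$\omega_j\big\||\theta_j|\wedge\delta_j\big\|_p\le\omega_j\delta_j^{1-1/p}\|\theta_j\|_1^{1/p}\lesssim(K^{\gamma+1}/\nu)^{1-1/p}\le y.$$
Finally,
$$\omega_j\lambda_jW^{1/p}\lesssim\sqrt L\,y\,(K/W)^{1/2-1/p}\le\sqrt L\,y.$$
By (11) and (12), $E_j\lesssim\sqrt L\,y+W^{-\bar s}$.

*Step 4: high levels.* Suppose that $K^{(0)}<K\le\nu$. Then $\sqrt{v_{jk}/\nu}+\delta_j+\lambda_j\lesssim\sqrt L(\tau_1+\tau_2)$, where
$$\tau_1=K^\gamma\nu^{-1/2},\qquad\tau_2=K^{\gamma+1/2}(\nu WP)^{-1/2}.$$
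The norm $\||\theta_j|\wedge\tau_i\|_p$ is bounded both by $\|\theta_j\|_r$ and by $\tau_i^{1-r/p}\|\theta_j\|_r^{r/p}$. Therefore
$$\omega_j\big\||\theta_j|\wedge\tau_i\big\|_p\lesssim K^{-s'}\wedge B_i(K),\qquad B_i(K)=K^{-s}\big(\tau_iK^{s+1/2}\big)^{1-r/p}.$$
Each $B_i$ is a constant times a power of $K$, hence monotone, and $B_i(K^{(0)})\le(K^{(0)})^{-s}$. It equals $K^{-s'}$ at $K=K^{(i)}$, where
$$K^{(1)}=\nu^{1/d},\qquad K^{(2)}=(\nu WP)^{1/(d+1)}.$$
So for all $K\ge K^{(0)}$,
$$K^{-s'}\wedge B_i(K)\le(K^{(0)})^{-s}+(K^{(i)})^{-s'}\le\Phi_\nu(W,P),$$
where we used $\bar s\le s$. Since $\Phi_\nu(W,P)\le(\log n)^C\Phi_n(M,P)$, the theorem follows. $\square$

### 6.3 Proof of Theorem 3.3

For an integer $K$, $0<\beta\le1/2$ and $x\in[-1,1]^K$, define a law on $\{1,\dots,K\}\times\{-1,1\}$ by
$$Q_x(k,\sigma)=\frac{1+\beta x_k\sigma}{2K}.$$
It describes the toss of a coin chosen at random among $K$ coins. We call $k$ the label and $\sigma$ the sign, and write $e_k$ for the $k$-th unit vector. Fix a smooth density $\chi$ supported in $[0,1]$. The two lemmas below are proved at the end of this subsection.

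**Lemma 6.1.** *Under $(H_5)$, there exist a Schwartz density $f_0$ and a constant $C_1$ with the following property. Let $K=2^j$, $j\ge0$. Let $a>0$ satisfy $C_1aK^{1/2}\le1/2$, and put $\beta=C_1aK^{1/2-\gamma}$. Then*
$$f_x=f_0+a\sum_{k=1}^Kx_k\psi_{jk},\qquad x\in[-1,1]^K,$$
*are densities bounded by $2f_0$. Moreover, a single Markov kernel maps each $Q_x$ to the law of $Z_1$ under $f_x$.*

**Lemma 6.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $M\ge1$, $nK2^{-6/\beta}\le1/4$ and $nMP\beta^2\le c_0K^2$. Run a $P$-pass algorithm on $n$ independent draws from $Q_x$, and suppose that $\mathbb E[\mathsf M]\le M$ when $x=0$. Then, for some $k$, the laws of the seed and last state under $x=0$ and $x=e_k$ are at total variation distance at most $3/4$.*

In the first three cases below, $K$ is a power of two and $c$ is a small constant. The hypotheses satisfy $f_x\le2f_0$ and $\|f_x-f_0\|_{B^s_{r,q}}\le c$. They therefore belong to $\mathcal F(D_0)$ for a fixed $D_0$.

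*The third term of (2), and part (ii).* Take the least $K$ with $K^{d+1}\ge nMP$, let $a=cK^{-(s+1/2-1/r)}$, and use $x\in\{0,e_1,\dots,e_K\}$. Lemma 6.1 applies because $s\ge1/r$, and
$$\beta=C_1cK^{-(d-1)/2}.$$
Hence $nMP\beta^2\le c_0K^2$. Since $d>1$ and $n\le K^{d+1}$, we also have $nK2^{-6/\beta}\le1/4$ for large $n$.

Realize the kernel of Lemma 6.1 with one uniform variable per observation, and add these variables to the seed. The same $Z_i$ is then regenerated at every pass. Any algorithm for model (1) thus becomes an algorithm for the coins, with the same memory. Lemma 6.2 provides $k$ such that
$$\mathbb E_{f_0}\|\hat f-f_0\|_p+\mathbb E_{f_{e_k}}\|\hat f-f_{e_k}\|_p\ge\tfrac14a\|\psi_{jk}\|_p\gtrsim K^{-s'}\gtrsim(nMP)^{-s'/(d+1)}.$$

*The second term.* Keep the same formula for $a$, but take the least $K$ with $K^d\ge n$. The Kullback divergence of $Q_{e_1}^{\otimes n}$ from $Q_0^{\otimes n}$ is at most $n\beta^2/K\lesssim c^2$. The two-point bound gives a risk at least of order $K^{-s'}\gtrsim n^{-s'/d}$.

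*The first term.* Take the least $K$ with $K^{2s+2\gamma+1}\ge n$, let $a=cK^{-s-1/2}$, and use $x\in\{-1,1\}^K$. Neighbouring hypotheses have Kullback divergence at most $6n\beta^2/K\lesssim c^2$. By (3) and Hölder's inequality,
$$\|\hat f-f_x\|_p\gtrsim K^{-1/2}\sum_{k=1}^K|\langle\hat f-f_x,\psi_{jk}\rangle|.$$
Assouad's lemma (Tsybakov (2009), Section 2.7) gives a risk at least of order $aK^{1/2}\gtrsim n^{-s/(2s+2\gamma+1)}$.

*The fourth term.* Put $N=8(M+2)$, $K=N^{t/(s+t)}$ and $T=N/K$, so that $T^t=K^s$. For $x\in\{0,1\}^N$, let
$$g_x(y)=K^{-s}T^{-1/r}\sum_{k=0}^{N-1}x_k\,\chi(Ky-k).$$
This function is bounded by $\|\chi\|_\infty$ and supported in $[0,T]$. Its integral is at most $T^{1-1/r-t}\le1$. For each integer $l\ge0$, $\|g_x^{(l)}\|_r\lesssim K^{l-s}$. Hence $\||y|^tg_x\|_r\lesssim1$ and, by interpolation, $\|g_x\|_{B^s_{r,1}}\lesssim1$. The densities
$$g_x+\Big(1-\int g_x\Big)\chi(\cdot+1)$$
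thus belong to $\mathcal F(D_0)$, after enlarging $D_0$.

By the Varshamov-Gilbert lemma, there are $2^{M+2}$ words $x$ at mutual Hamming distance at least $N/8$. The corresponding densities are separated in $\mathbb L^p$ by at least
$$\eta=cK^{-s}T^{-\rho}=cN^{-\bar s}.$$
For a given seed, the algorithm has at most $2^{M+1}$ possible outputs. At least half of the densities are at distance at least $\eta/2$ from all of them. The average risk is therefore at least $\eta/4\gtrsim M^{-\bar s}$. $\square$

**6.3.1 Proof of Lemma 6.1.** We have
$$\mathbb E[\psi_{jk}(z-\varepsilon_1)]=K^{1/2-\gamma}\Psi_K(Kz-k),\qquad\Psi_K^*(u)=K^\gamma\psi^*(u)f_\varepsilon^*(Ku).$$
By $(H_5)$ and the support of $\psi^*$, the family $(\Psi_K)$ is bounded in the Schwartz space. Consequently
$$H(y)=\sup_K\ \sup_{|z|\ge y}\ \sum_{k=1}^K\big(|\psi(Kz-k)|+|\Psi_K(Kz-k)|\big),\qquad y\ge0,$$
is bounded and nonincreasing. It decays faster than any power, since $|Kz-k|\ge K|z|/2$ when $|z|\ge2$.

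Choose $R$ with $\mathbb P(|\varepsilon_1|\le R)\ge1/2$. Let $f_0$ be the normalized convolution of $\chi$ with $y\mapsto H((|y|-R-1)_+)$. It is a Schwartz density, and $f_0(y)\ge cH((|y|-R)_+)$. So $f_0$ and $F_0(z)=\mathbb E[f_0(z-\varepsilon_1)]$ are both at least $H(|\cdot|)/C_1$, with $C_1=2/c$. This gives $|f_x-f_0|\le f_0/2$. As $\int\psi=0$, each $f_x$ is a density.

Let $\zeta_k(z)=a\,\mathbb E[\psi_{jk}(z-\varepsilon_1)]$. Then $\sum_k|\zeta_k|\le\beta F_0$. The $\zeta_k$ are translates of one function with zero integral. Hence, for every $(k,\sigma)$,
$$\frac{2K}\beta(\sigma\zeta_k)_++F_0-\frac1\beta\sum_{k'=1}^K|\zeta_{k'}|$$
is a probability density. This defines the kernel. Its average under $Q_x$ is $F_0+\sum_kx_k\zeta_k$, which is the density of $Z_1$ under $f_x$. $\square$

**6.3.2 Proof of Lemma 6.2.** If $n\beta<K$, the Kullback divergence for the full sample is at most $n\beta^2/K\le1/2$, and Pinsker's inequality concludes. Assume now that $n\beta\ge K$.

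*Step 1: blocks.* Cut the sample into consecutive blocks of length $\lfloor K/\beta\rfloor$, the last possibly shorter. Their number is $B\le3n\beta/K$. Let $\Omega$ consist of the seed and all the labels. Its law does not depend on $x$.

Let $\mathcal G$ be the event that no label occurs more than $6/\beta$ times in any block. Each count is binomial with mean at most $1/\beta$. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le nK2^{-6/\beta}\le1/4$.

In Steps 2 and 3 we condition on a value of $\Omega$ in $\mathcal G$. The signs are then independent and the algorithm is deterministic. The subscript $0$ refers to $x=0$, under which the signs are uniform.

*Step 2: product structure.* Let $S$ be the list of the $BP$ states reached at the ends of the blocks. Each of these states is a function of the preceding one and of the signs in one block. So the set of sign sequences producing a given value of $S$ is a product $\prod_b\mathcal A_b(S)$, with one factor per block.

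Let $\Lambda_{kb}=\prod_i(1+\beta\sigma_i)$, the product being over the observations of block $b$ with label $k$. Set
$$\ell_{kb}(S)=\mathbb E_0\big[\Lambda_{kb}\,\big|\,\mathcal A_b(S)\big].$$
If coin $k$ is biased only in the blocks of a set $I$, the likelihood ratio of $S$ is $\prod_{b\in I}\ell_{kb}$. Each such product has expectation one under $\mathbb P_0$. Taking $|I|=1$ and $|I|=2$ shows that, for fixed $k$, the variables $\ell_{kb}-1$ are centred and orthogonal. Therefore
$$\mathbb E_0\Big(\sum_b(\ell_{kb}-1)\Big)^2=\mathbb E_0\sum_b(\ell_{kb}-1)^2.\tag{13}$$

*Step 3: information in the states.* For fixed $b$, the $\Lambda_{kb}$ are independent with mean one. Each depends on at most $6/\beta$ signs, and changing one sign changes it by at most $2e^6\beta$. The bounded differences inequality gives, with $\kappa=6e^{12}\beta$,
$$\mathbb E_0\exp\Big(\sum_ky_k(\Lambda_{kb}-1)\Big)\le\exp\big(\kappa\|y\|_2^2/2\big),\qquad y\in\mathbb R^K.$$
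Applying Jensen's inequality conditionally on $\mathcal A_b(S)$, we get
$$\sum_ky_k(\ell_{kb}-1)\le\frac\kappa2\|y\|_2^2+\log\frac1{\mathbb P_0(\mathcal A_b(S))}.$$
Optimize in $y$ and sum over $b$. With $\mathbb P_0(S)$ denoting the probability of the observed list, this yields
$$\sum_{k,b}(\ell_{kb}-1)^2\le2\kappa\log\frac1{\mathbb P_0(S)}.\tag{14}$$
Ending each state with a third symbol gives a ternary prefix code for $S$. The entropy of $S$ is thus at most $BP(\mathbb E_0[\mathsf M\mid\Omega]+1)\log3$.

*Step 4: conclusion.* Integrate (14) over the signs and over $\Omega\in\mathcal G$. For some $k$,
$$\mathbb E_0\Big[\mathbb 1_{\mathcal G}\sum_b(\ell_{kb}-1)^2\Big]\le\frac{2\kappa BP(M+1)\log3}K\le C\,\frac{nMP\beta^2}{K^2}\le\frac1{80},$$
provided that $c_0$ is small enough. By (13) and Markov's inequality, the event
$$\mathcal G\cap\Big\{\sum_b(\ell_{kb}-1)^2\le\tfrac14\Big\}\cap\Big\{\sum_b(\ell_{kb}-1)\ge-\tfrac14\Big\}$$
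has $\mathbb P_0$-probability at least $3/4-4/80-16/80=1/2$.

On this event $\prod_b\ell_{kb}\ge e^{-1/2}$, because $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. This product is the likelihood ratio of $(\Omega,S)$ under $x=e_k$. The total variation distance is therefore at most $1-e^{-1/2}/2\le3/4$. The seed and last state are functions of $(\Omega,S)$, so the lemma follows. $\square$

### 6.4 Proof of Theorem 4.1

*Part (i).* Let $c\in\mathbb R^m$ be a unit vector. Put $U=\sum_{j<m}c_jU_j$ and $g=\sum_{j<m}(-i)^jc_j\varphi_j$. The recurrence
$$u\varphi_j(u)=\sqrt{(j+1)/2}\,\varphi_{j+1}(u)+\sqrt{j/2}\,\varphi_{j-1}(u)$$
implies $\|(1+|u|/\sqrt m)^lg\|_2\le C_l$ for every integer $l\ge0$. Take $l\ge\gamma+1$. By $(H_4)$ and the Cauchy-Schwarz and Plancherel formulas,
$$\|U\|_\infty^2\lesssim\Big(\int|g(u)|(1+|u|)^\gamma du\Big)^2\lesssim m^{\gamma+1/2},\qquad\mathbb E[U(Z_1)^2]\le\|f\|_\infty\|U\|_2^2\lesssim m^\gamma.$$
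The first bound proves (8). The second uses that $W_H^s(D)$ is bounded in $\mathbb L^\infty$ for $s>1/2$.

Write $a_{[m]}=(a_j)_{m/2\le j<m}$, and define $\bar a_{[m]}$ similarly. By (8), $\mathbb E\|\bar a_{[m]}-a_{[m]}\|_2\le b_m$. Apply (A3) with $x=L$. Since $L/\sqrt m\to0$ uniformly on $\mathcal M_n$, for large $n$ we have
$$\|\bar a_{[m]}-a_{[m]}\|_2\le3b_m\tag{15}$$
with probability at least $1-e^{-L}$.

Now condition on the data. By the Paley-Zygmund inequality, each signed sum has modulus at least $\|\bar a_{[m]}\|_2/2$ with probability at least $3/16$. By Chebyshev's inequality, its modulus exceeds $4\|\bar a_{[m]}\|_2$ with probability at most $1/16$. Hoeffding's inequality then gives
$$\tfrac12\|\bar a_{[m]}\|_2-n^{-3}\le N_m\le4\|\bar a_{[m]}\|_2+n^{-3}\tag{16}$$
with probability at least $1-2e^{-cL}$. The loss and the memory are always at most $n^C$. We may therefore assume that (15) and (16) hold for all $m\in\mathcal M_n$.

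Put $m_s=n^{2/(2s+2\gamma+1)}$. If $N_m>20b_m$, then
$$b_m^2\le\|a_{[m]}\|_2^2\le D(m/2)^{-s},$$
which forces $m\lesssim m_s$. Hence $\hat m\lesssim m_s$, and the memory is $O(\log^5n+m_s\log n)$. Given the first $n'$ observations, the variance term is at most $b_{\hat m}^2\lesssim m_s^{-s}$.

Every $m\in\mathcal M_n$ larger than $\hat m$ satisfies $\|a_{[m]}\|_2\le44b_m$. The squared bias is therefore
$$\sum_{j\ge\hat m}a_j^2\lesssim\sum_{m\in\mathcal M_n}\big(b_m^2\wedge m^{-s}\big)+n^{-2s}\lesssim m_s^{-s}.$$
Rounding adds $O(n^{-4})$ to the squared loss. This proves both bounds. The last assertion follows because a Schwartz density belongs, for every $s$, to some ball $W_H^s(D)$.

*Part (ii).* If $\alpha=s'/d$, then $\mu_2=1/d>0$. Otherwise
$$\mu_2=\frac{s(1-2/p)+\rho(2\gamma+1)}{s'(2s+2\gamma+1)},$$
which is positive unless $r=p=2$. The bound on the memory is Theorem 3.3(ii) with $P=1$ and $M=\lfloor\mathbb E_{f_0}[\mathsf M]\rfloor+1$. $\square$

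## 7 APPENDIX

**(A1)** If $\xi$ is centred and $0<\mathbb E\xi^4<\infty$, then
$$\mathbb P(\xi>0)\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}.$$
Indeed, $(\mathbb E|\xi|/2)^2=(\mathbb E\xi_+)^2\le\mathbb E\xi^2\,\mathbb P(\xi>0)$, and Hölder's inequality gives $(\mathbb E\xi^2)^3\le(\mathbb E|\xi|)^2\,\mathbb E\xi^4$.

**(A2)** Let $\Sigma$ be a finite sum of $L$-wise independent variables with values in $[0,1]$. Expanding the $L$-th power gives $\mathbb E\Sigma^L\le(\mathbb E\Sigma+L)^L$. Hence $\mathbb P\big(\Sigma>2(\mathbb E\Sigma+L)\big)\le2^{-L}$.

**(A3) Talagrand's inequality** (see Klein and Rio (2005)). Let $\xi_1,\dots,\xi_n$ be i.i.d. centred Euclidean vectors with $\|\xi_1\|_2\le b$ and $\mathbb E\langle c,\xi_1\rangle^2\le v$ for all unit vectors $c$. Let $\Xi=\|n^{-1}\sum_i\xi_i\|_2$. For an absolute constant $C$ and all $x>0$,
$$\mathbb P\Big(\Xi>2\,\mathbb E\Xi+C\big(\sqrt{vx/n}+bx/n\big)\Big)\le e^{-x}.$$
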